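# Perfect Prompts for Gaussian Transformers: Impossibility, Existence, and a Sharp Attention-Only Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt is perfect for a dataset if it makes a frozen transformer answer every query correctly. When the queries share their last symbol and their label, a recent theorem supplies a perfect prompt, provided that the unmasked transformer can output that label after that symbol. Its authors expect this proviso to hold with high probability because language models are large, and they leave a theoretical study open. We carry out this study for their architecture with independent Gaussian weights and zero biases. The depth and the number of heads are fixed, the vocabulary size $T$ grows, and the width satisfies $d/\ln T\to\infty$. Let $\beta_{\ell h}$ be the gain of the value matrix of head $h$ in layer $\ell$, and let $\Lambda=\prod_\ell(1+\sum_h\beta_{\ell h})$. If $\Lambda<2$, then at most $T^{1-(\Lambda-2)^2+o(1)}$ labels can follow a given last symbol, however long the prompt. For attention-only models with nondegenerate Gaussian attention scores, this is sharp: the exponent is attained, almost all labels have perfect prompts when $\Lambda>2$, and the threshold for all labels is $\Lambda=3$. The known sufficient condition attains the exponent and both thresholds. With feedforward layers, we prove bounds that approach each other when a fixed total gain is spread over many heads. For attention-only models with uniform attention, we find a different exact threshold, and gains at which the known condition misses almost every label that has a perfect prompt.

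## 1 Introduction

Prompting adapts a language model to a task while leaving its weights unchanged. The simplest demand on a prompt is that it force one prescribed answer. The paper *Towards a Theoretical Understanding of Prompt Engineering: Tractability, Existence, and Generalization*, cited below as [TEG], gives a sufficient condition for this. Suppose that all queries end in the symbol $a$ and have the label $y$. If the transformer with its causal mask removed outputs $y$ on some sentence ending in $a$, then many copies of that sentence form a perfect prompt. We call this the *lead condition*.

The strength of this theorem depends on how many labels satisfy the condition. Remark 4.5 of [TEG] expects that most do, because models are large. The experiments there agree, and the conclusion lists a theoretical study of this observation as future work. The counterexamples in [TEG] use specially designed weights, so they do not describe typical models. We address three questions for transformers with random weights.

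**Question 1. Role of size.** Do a large width and a large vocabulary guarantee perfect prompts for most labels?

**Question 2. Strength of the lead condition.** When do perfect prompts appear, and could a better sufficient condition find them sooner?

**Question 3. Role of the mask, the last symbol and the label.** What changes when the prompt exploits the causal mask, or when the queries differ in their last symbols or labels?

To state the answers, consider the architecture of [TEG], which has no position encoding and no normalization. Give it independent Gaussian weights and zero biases. The depth, the number of heads and the gains are fixed. The vocabulary size $T$ tends to infinity, and the width satisfies $d/\ln T\to\infty$, which allows $d\ll T$. If the value matrix of head $h$ in layer $\ell$ has entries of variance $\beta_{\ell h}^2/d$, put

$$\Lambda=\prod_\ell\Big(1+\sum_h\beta_{\ell h}\Big).$$

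The following statements concern this model and hold with probability tending to one.

The answer to the first question is negative.

**Theorem 1.1** (Informal). *If $\Lambda<2$, then over all sentences of all lengths with a given last symbol, the transformer outputs at most $T^{1-(\Lambda-2)^2+o(1)}$ labels. This holds for all feedforward gains and all query and key matrices.*

Thus almost every label has no perfect prompt, even for a single query. The second answer shows that this bound cannot be improved.

**Theorem 1.2** (Informal). *Suppose that the query and key matrices are nondegenerate Gaussians and that there is no feedforward layer before the last layer. If $\Lambda<2$, then $T^{1-(\Lambda-2)^2+o(1)}$ labels have perfect prompts after a given last symbol. If $2<\Lambda<3$, the same expression counts the labels that have none. If $\Lambda>3$, every label has one. The same counts hold for the lead condition.*

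The gains of the heads add, although the heads write in nearly orthogonal directions. The reason is that a large vocabulary lets a prompt prescribe the attention pattern of every head at negligible cost. For models with feedforward layers throughout, we obtain explicit upper and lower bounds.

For the third question, we solve a simpler model exactly.

**Theorem 1.3** (Informal). *Suppose that attention is uniform and there are no feedforward layers. There is an explicit constant $\rho_M$ such that the threshold for forcing a given label after $T^\theta$ given last symbols is $\rho_M=1+\sqrt\theta$. At every depth at least two, there are gains at which almost all labels have perfect prompts after a given last symbol, while almost none satisfies the lead condition.*

Our main contributions are as follows.

- We prove an impossibility theorem for prompts of unlimited length on Gaussian transformers of any fixed depth.
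- We give a construction that matches it for attention-only and one-layer models with Gaussian attention scores. For these models, no sufficient condition has better thresholds or exponents than the lead condition.
- We give a random example, with uniform attention, in which the lead condition can be improved for almost every label.

## 2 Related work

**Existence and limits of prompts.** The closest work is [TEG], whose definitions and repetition theorem we use. Yu et al. (2026) study the complexity and generalization of hard prompts and the limitations of short and long ones. Stambler et al. (2025) certify that certain inputs overwhelm a transformer. Bhargava et al. (2023) bound the reachable set of a self-attention layer. Meyer et al. (2025; 2026) use packing arguments to show that most sufficiently long outputs are inaccessible. Grivas et al. (2022) study labels that no hidden vector can produce. That obstruction is absent when $d/\ln T\to\infty$, so ours comes from the hidden layers. To our knowledge, an exact threshold for forcing one token by a hard prompt in a random transformer has not been determined before.

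**Random networks and continuous inputs.** Random fully connected networks have adversarial examples under continuous perturbations (Bartlett et al., 2021; Montanari and Wu, 2023). With continuous inputs, common transformer architectures are surjective (Jiang and Haghtalab, 2025), and soft prompts make random attention universal (Hsu and Lai, 2026). Our inputs are restricted to the vocabulary. Li et al. (2026) show that random transformers favor a few tokens on random inputs, whereas we optimize over all inputs.

**Techniques.** We use the Relu kernel of Cho and Saul (2009) and the usual propagation of inner products through random layers (Daniely et al., 2016). The expansion of attention-only models into paths is due to Elhage et al. (2021). Our successive maximization over a tree is in the spirit of Derrida (1985). The Cesàro weights in Section 5 are classical (Hardy, 1949), and Chowdhury (2026) used them to describe position bias at initialization. Appendix A states the probabilistic inequalities that we need.

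## 3 Prerequisite

**Notation.** Vectors are rows, $\|\cdot\|$ is the Euclidean norm, and $\tau=\sqrt{2\ln T}$. Limits are taken as $T\to\infty$ and $d/\ln T\to\infty$. "With high probability" (w.h.p.) means with probability tending to one, and $o(1)$ denotes a deterministic sequence tending to zero. Constants may depend on the depth, the number of heads and the gains.

**Data.** The symbol set $\Gamma$ has $T$ elements. A sentence $x$ has symbols $x[i]$ and last symbol $\mathrm{last}(x)$. Concatenation is written $\oplus$, and $x^m$ consists of $m$ copies of $x$. A dataset is a finite nonempty set of pairs $(x,y)$ with $y\in\Gamma$. It has *type* $(a,y)$ if all its queries end in $a$ and all its labels equal $y$.

**Autoregressive transformer.** Symbol $t$ has an embedding $v_t\in\mathbb R^d$. There are $D$ layers with $H$ heads each. Layer $\ell$ maps a matrix $X$ to

$$Y+\mathrm{Relu}(YE_\ell)E'_\ell,\qquad Y=X+\sum_{h=1}^H\mathrm{softmax}(XQ_{\ell h}K_{\ell h}X^\top+M)XV_{\ell h},$$

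where $M$ is the causal mask and the weight matrices are $d\times d$. The last row $u$ after layer $D$ is the *final state*. Label $y$ has score $\mathcal F(x)_y=\langle w_y,u\rangle$, and $\widehat{\mathcal F}(x)$ is a label of largest score. Removing the mask gives $\mathcal F_{-M}$.

**Definition 3.1.** A *Gaussian transformer* has independent centered Gaussian weights with the following variances, where $\beta_{\ell h}>0$, $\alpha_\ell\ge0$ and $\sigma\ge0$ are fixed.

| Weight | $v_t$ | $Q_{\ell h}$ | $K_{\ell h}$ | $V_{\ell h}$ | $E_\ell$ | $E'_\ell$ | $w_y$ |
|---|---|---|---|---|---|---|---|
| Variance of an entry | $1/d$ | $\sigma^2$ | $1/d$ | $\beta_{\ell h}^2/d$ | $2/d$ | $\alpha_\ell^2/d$ | $1$ |

The attention score between two unit vectors then has variance $\sigma^2$. Attention is uniform if $\sigma=0$, and layer $\ell$ has no feedforward part if $\alpha_\ell=0$.

**Perfect prompt.** A prompt $\mathcal P$ is *perfect* for $S$ if $\widehat{\mathcal F}(\mathcal P\oplus x)=y$ for all $(x,y)\in S$. Define the *reachable labels* and the *lead labels* by

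$$S_{\mathcal F,a}=\{\widehat{\mathcal F}(x):\mathrm{last}(x)=a\},$$

$$L_{\mathcal F,a}=\{y:\ y\text{ is the unique maximizer of }\mathcal F_{-M}(x_0)\text{ for some }x_0\text{ with }\mathrm{last}(x_0)=a\}.$$

**Theorem 3.2** ([TEG], Theorem 4.4 and Proposition 4.12). *For any transformer, every dataset of type $(a,y)$ has a perfect prompt if $y\in L_{\mathcal F,a}$, and none has one if $y\notin S_{\mathcal F,a}$. In particular, $L_{\mathcal F,a}\subseteq S_{\mathcal F,a}$.*

The first assertion comes from the limit $\mathcal F(x_0^m\oplus x)\to\mathcal F_{-M}(x_0)$, valid when $x$ and $x_0$ have the same last symbol. We require a unique maximizer because this limit does not decide ties. From now on, the symbol $a$ is chosen independently of the weights.

## 4 Existence thresholds for perfect prompts

We bound $S_{\mathcal F,a}$ from above and $L_{\mathcal F,a}$ from below. The full proofs are in the appendix.

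The attention layers enter through

$$B_\ell=\sum_h\beta_{\ell h},\qquad b_\ell^2=\sum_h\beta_{\ell h}^2,\qquad \Lambda=\prod_{\ell=1}^D(1+B_\ell),\qquad r_\ell^2=\prod_{j\le\ell}(1+b_j^2)-1 .$$

The feedforward layers enter through the correlations $c_0=0$ and $c_\ell=\psi_\ell(c_{\ell-1})$, where

$$\psi_\ell(c)=\frac{c+\alpha_\ell^2\kappa(c)}{1+\alpha_\ell^2},\qquad \kappa(\cos\varphi)=\frac{\sin\varphi+(\pi-\varphi)\cos\varphi}{\pi}\quad(0\le\varphi\le\pi).$$

Each $\psi_\ell$ is increasing and convex, with $\psi_\ell(c)\ge c$ and $\psi_\ell(1)=1$. Put

$$\rho=\sum_{\ell=1}^DB_\ell\sqrt{1-c_{\ell-1}}\prod_{j>\ell}(1+B_j),$$

$$\rho_-=\frac{\rho}{\sqrt{1+c_{D-1}r_D^2}},\qquad \rho_+=\min\{\Lambda-1,\ \rho+r_D(\Lambda-1)\}.$$

Since $\sum_\ell B_\ell\prod_{j>\ell}(1+B_j)=\Lambda-1$, we have $0<\rho_-\le\rho\le\rho_+$.

### 4.1 Labels that no prompt can produce

**Theorem 4.1.** *For a Gaussian transformer, the following hold w.h.p., simultaneously for all choices of the query and key matrices.*

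1. *If $\rho_+<1$, then $|S_{\mathcal F,a}|\le T^{1-(1-\rho_+)^2+o(1)}$.*
2. *If $1\le\rho_+<2$, then $|\Gamma\setminus S_{\mathcal F,a}|\ge T^{1-(1-\rho_+)^2-o(1)}$.*

**Proof Idea.** After rescaling, the winning score on every sentence is at least about $\tau$. The largest score that a typical label can obtain is the Gaussian width of the set of final states. Attention forms convex combinations, and these do not increase Gaussian width, so the length of the prompt plays no role. A symmetrization argument carries the estimate through each Relu layer without losing a constant factor. The resulting bound on the width is $(\rho_++o(1))\tau$.

*Remark* 4.2. The proof uses only that attention weights are nonnegative and sum to one. It therefore also covers other masks, and position encodings that act only on attention scores.

### 4.2 Labels that satisfy the lead condition

**Theorem 4.3.** *For a Gaussian transformer with $\sigma>0$, the following hold w.h.p.*

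1. *If $\rho_-\le1$, then $|L_{\mathcal F,a}|\ge T^{1-(1-\rho_-)^2-o(1)}$.*
2. *If $1<\rho_-\le2$, then $|\Gamma\setminus L_{\mathcal F,a}|\le T^{1-(1-\rho_-)^2+o(1)}$.*
3. *If $\rho_->2$, then $L_{\mathcal F,a}=\Gamma$.*

**Proof Idea.** Arrange a bounded number of positions in a tree, and first pretend that every head attends to its own group of children. Each path through the heads then has its own symbols, so the paths can be optimized separately and their contributions add. Averaging over many children keeps the competing scores almost unchanged. This optimization does not look at the query and key matrices. We repeat it on many disjoint parts of the vocabulary, and show that in one copy the true attention pattern is close to the pretended one.

### 4.3 How far the lead condition can be improved

If $\alpha_1=\dots=\alpha_{D-1}=0$, then $c_{D-1}=0$ and $\rho_-=\rho_+=\Lambda-1$. The two theorems and the inclusion $L_{\mathcal F,a}\subseteq S_{\mathcal F,a}$ give the following result. It covers attention-only models of every fixed depth, and one-layer models with any feedforward gain.

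**Corollary 4.4.** *Let $\sigma>0$ and $\alpha_1=\dots=\alpha_{D-1}=0$. Then w.h.p.:*

1. *If $\Lambda<2$, both $L_{\mathcal F,a}$ and $S_{\mathcal F,a}$ have $T^{1-(\Lambda-2)^2+o(1)}$ elements.*
2. *If $2<\Lambda<3$, both of their complements have $T^{1-(\Lambda-2)^2+o(1)}$ elements.*
3. *If $\Lambda>3$, both sets equal $\Gamma$.*

For a uniformly random label $y$, the probability that a dataset of type $(a,y)$ has a perfect prompt therefore jumps from $0$ to $1$ at $\Lambda=2$.

**Corollary 4.5.** *Let $\sigma>0$, and let the feedforward gains be arbitrary.*

1. *If $\beta_{\ell h}=b/(DH)$ for all $\ell,h$, then $\rho_+-\rho_-\le C_b/\sqrt{DH}$, where $C_b$ depends only on $b$.*
2. *If $\beta_{\ell h}=H^{-1/2}$ for all $\ell,h$ and $2^DH>16$, then $L_{\mathcal F,a}=\Gamma$ w.h.p.*

*Proof.* In case 1, $\Lambda\le e^b$ and $r_D^2\le e^{b^2/(DH)}-1$, while $\rho_+-\rho_-\le(\Lambda-1)(r_D+r_D^2/2)$. In case 2, the first term of $\rho$ is at least $\sqrt H\,2^{D-1}$, and $1+r_D^2=2^D$. Hence $\rho_-\ge\frac12\sqrt{2^DH}>2$. $\square$

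*Remark* 4.6. Part 2 confirms the expectation of [TEG] for Gaussian models whose attention blocks have unit variance. Theorem 4.1 shows that the gains are responsible: when $\Lambda<2$, enlarging the width and the vocabulary drives the fraction of reachable labels to zero.

## 5 Uniform attention: the mask, the last symbol, and the label

In this section, $\sigma=0$ and $\alpha_\ell=0$ for all $\ell$. Define $\pi_0,\dots,\pi_D$ by $\prod_\ell(1+b_\ell^2X)=\sum_j\pi_jX^j$. For $0<s\le1$, put

$$f_j(s)=\frac{(\ln(1/s))^{j-1}}{(j-1)!},\qquad f(s)=\big(\sqrt{\pi_j}\,f_j(s)\big)_{j=1}^D,\qquad \rho_M=\int_0^1\|f(s)\|\,ds .$$

**Theorem 5.1.** *Let $0\le\theta\le1$. Choose a label $y$ and a nonempty set $\Sigma\subseteq\Gamma$ of size $T^{\theta+o(1)}$ independently of the weights. Then w.h.p.:*

1. *If $\rho_M>1+\sqrt\theta$, every dataset whose labels all equal $y$ and whose last symbols lie in $\Sigma$ has a perfect prompt.*
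2. *If $\rho_M<1+\sqrt\theta$, then $y\notin S_{\mathcal F,t}$ for some $t\in\Sigma$.*

**Proof Idea.** A symbol at relative position $s$ enters the paths of length $j$ with weight $f_j(s)$. The prompt can use a different symbol at each relative position, and so it collects $\int\|f\|$. Without the mask, all positions have the same weights, and only $\|\int f\|=r_D$ is available.

**Proposition 5.2** (About the mask). *Choose $a$ and $y$ independently of the weights. If $r_D<1$, then w.h.p. $\mathcal F_{-M}$ outputs $y$ on no sentence ending in $a$.*

**Corollary 5.3.** *For every $D\ge2$ and $H\ge1$, there are gains such that, for $a$ and $y$ chosen independently of the weights, w.h.p. every dataset of type $(a,y)$ has a perfect prompt and $y\notin L_{\mathcal F,a}$.*

*Proof.* The direction of $f(s)$ is not constant, so $r_D=\|\int f\|<\rho_M$. Start from gains with $r_D=1$ and decrease them slightly. By continuity, $r_D<1<\rho_M$. Apply Theorem 5.1 with $\Sigma=\{a\}$ and Proposition 5.2. $\square$

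**Proposition 5.4** (About the label). *Fix $N$ and $n_0$. Let $S$ consist of $N$ queries of length $n_0$ with distinct labels, chosen independently of the weights. Then w.h.p. no prompt answers more than $\rho_M^2$ of them correctly.*

*Remark* 5.5. In this model, allowing every last symbol only doubles the required value of $\rho_M$, whereas $N$ distinct labels require $\rho_M\ge\sqrt N$. Table 1 of [TEG] reports the same ordering for trained models: distinct labels hurt far more than distinct last symbols.

## 6 Conclusion

For Gaussian transformers of fixed depth, the gains govern whether perfect prompts exist for a common last symbol and label. With Gaussian attention scores and no feedforward layer before the last, the thresholds are $\Lambda=2$ for most labels and $\Lambda=3$ for all labels, and the lead condition attains both. With uniform attention and no feedforward layers, prompts that exploit the causal mask can succeed where the lead condition fails.

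**Limitation and future work.** The results are asymptotic, and we give no convergence rates, bounds on prompt length, or experiments. They do not cover trained weights, normalization layers or tied embeddings. With feedforward layers before the last layer, a gap between $\rho_-$ and $\rho_+$ remains. The behavior exactly at the thresholds is also open.

## A Notations and preliminary results

### A.1 Probabilistic inequalities

The *Gaussian width* of a bounded set $U$ is $\mathrm{gw}(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle$, where $g$ is standard Gaussian. Its *radius* is $\sup_{u\in U}\|u\|$. Width is additive under Minkowski sums, and it is unchanged by translations and convex hulls. For (G1)–(G3), see Ledoux and Talagrand (1991) or Vershynin (2018).

**(G1) Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_u-X_{u'})^2\le\mathbb E(Y_u-Y_{u'})^2$ for all $u,u'$, then $\mathbb E\sup X\le\mathbb E\sup Y$. In particular, a $\lambda$-Lipschitz map multiplies width by at most $\lambda$.

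**(G2) Concentration.** An $R$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2R^2/2}$ for all real $\lambda$. Each tail at distance $s$ from the mean has probability at most $e^{-s^2/(2R^2)}$. This applies to $\sup_{u\in U}\langle g,u\rangle$ when $U$ has radius $R$.

**(G3) Sudakov minoration.** The set $U$ has an $\eta$-net of size at most $\exp(C\,\mathrm{gw}(U)^2/\eta^2)$.

**(G4) Gordon (1985).** For compact sets $U,U'$ of unit vectors and a standard Gaussian matrix $G$,
$$\mathbb E\min_{u\in U}\max_{u'\in U'}u'Gu^\top\ge\mathrm{gw}(U')-\mathrm{gw}(U).$$

**(G5) Contraction** (Ledoux and Talagrand, 1991, proof of Theorem 4.12). Let $\Psi$ be convex and increasing, let $\chi$ be $1$-Lipschitz with $\chi(0)=0$, and let $\varepsilon$ be a uniform sign. For bounded $I\subset\mathbb R^2$,
$$\mathbb E\Psi\Big(\sup_{s\in I}\big(s_1+\varepsilon\chi(s_2)\big)\Big)\le\mathbb E\Psi\Big(\sup_{s\in I}(s_1+\varepsilon s_2)\Big).$$

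We also use that a standard normal exceeds $s\tau$ with probability $T^{-s^2+o(1)}$ for fixed $s\ge0$, and that the maximum of $N$ independent standard normals has mean $(1+o(1))\sqrt{2\ln N}$. Two consequences of (G1) follow.

**(G6)** A set of $T^{1-o(1)}$ vectors whose pairwise squared distances are $2\Delta+o(1)$ has width $(\sqrt\Delta+o(1))\tau$. To see this, compare with independent normals.

**(G7)** If $Z$ is finite and $\|F(u)-F(u')\|^2\ge\lambda^2\|u-u'\|^2-\delta$ on $Z$, then $\mathrm{gw}(F(Z))\ge\lambda\,\mathrm{gw}(Z)-\sqrt{\delta\ln|Z|}$. To see this, add independent $N(0,\delta/2)$ variables to the process $\langle g,F(u)\rangle$ and apply (G1). See also Chatterjee (2005).

### A.2 The geometry of the hidden states

We divide the states after layer $\ell$ by $\prod_{j\le\ell}\sqrt{1+\alpha_j^2}$. By positive homogeneity, the feedforward step becomes

$$\phi_\ell(u)=\frac{u+\mathrm{Relu}(uE_\ell)E'_\ell}{\sqrt{1+\alpha_\ell^2}},$$

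and the parameter $\sigma$ of layer $\ell$ becomes a constant $\sigma_\ell\ge\sigma$. Predicted labels do not change. We use this normalization throughout the appendix.

Add a dummy symbol $0$ with $v_0=0$. For $t\in\Gamma\cup\{0\}$, put $U_0(t)=\{v_t\}$ and $z_0(t)=v_t$. Define recursively

$$U_\ell=\bigcup_{t\in\Gamma\cup\{0\}}U_\ell(t),\qquad J_\ell=\sum_h\mathrm{conv}(U_{\ell-1})V_{\ell h},$$

$$U_\ell(t)=\phi_\ell\big(U_{\ell-1}(t)+J_\ell\big),\qquad z_\ell(t)=\phi_\ell(z_{\ell-1}(t)).$$

These compact sets do not depend on the query, key or output weights. They satisfy $0\in U_\ell$, $0\in J_\ell$ and $z_\ell(t)\in U_\ell(t)$. In any sentence, and under any attention weights, a position carrying the symbol $t$ has its layer-$\ell$ state in $U_\ell(t)$.

**Lemma A.1.** *W.h.p., the matrices $V_{\ell h},E_\ell,E'_\ell$ have operator norm $O(1)$, and the sets $U_\ell$ and $U_{\ell-1}+J_\ell$ have radius $O(1)$ and width $O(\tau)$. Moreover, the following hold uniformly.*

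*(a) For $t,t'\in\Gamma$, $\langle v_t,v_{t'}\rangle=\mathbf I(t=t')+o(1)$.*

*(b) For $u,u'\in\mathrm{conv}(U_{\ell-1})$,*
$$\langle u,u'V_{\ell h}\rangle=o(1),\qquad\langle uV_{\ell h},u'V_{\ell h'}\rangle=\mathbf I(h=h')\beta_{\ell h}^2\langle u,u'\rangle+o(1).$$

*(c) For $u,u'\in U_{\ell-1}+J_\ell$ at angle $\varphi$,*
$$\langle\phi_\ell(u),\phi_\ell(u')\rangle=\|u\|\|u'\|\psi_\ell(\cos\varphi)+o(1).$$

*Proof.* The operator norm bounds are standard. Bernstein's inequality and a union bound give (a), because $\ln T=o(d)$. Hence $U_0$ has radius $O(1)$ and width $O(\tau)$. The other sets arise from $U_0$ by boundedly many convex hulls, sums and $O(1)$-Lipschitz maps that fix zero. By (G1), they obey the same bounds.

Fix $\eta>0$ and a bounded pair $u,u'$. By Bernstein's inequality, each identity in (b) and (c) holds within $\eta$, except with probability $e^{-\Omega(d)}$. For (c), apply the inequality first to $E_\ell$, using the formula of Cho and Saul (2009),

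$$2\,\mathbb E\big[\mathrm{Relu}(\langle g,u\rangle)\,\mathrm{Relu}(\langle g,u'\rangle)\big]=\|u\|\|u'\|\kappa(\cos\varphi),\tag{1}$$

and then to $E'_\ell$.

The index set in (b) is independent of the $V_{\ell h}$, and that in (c) is independent of $E_\ell,E'_\ell$. By (G3), each has an $\eta$-net of size $T^{O(1/\eta^2)}=e^{o(d)}$. Take a union bound over pairs in the net. Both sides of each identity are $O(1)$-Lipschitz on bounded sets, so the error is $O(\eta)$ everywhere. Since $\eta$ is arbitrary, the lemma follows. $\square$

**Lemma A.2.** *On the event of Lemma A.1, the following hold uniformly.*

1. *For $u,u'\in U_{\ell-1}+J_\ell$ at angle $\varphi$, $\|\phi_\ell(u)-\phi_\ell(u')\|^2\ge(1-\varphi/\pi)\|u-u'\|^2-o(1)$.*
2. *For $u\in U_\ell$, $\|u\|^2\le1+r_\ell^2+o(1)$.*
3. *For $t,t'\in\Gamma$, $\langle z_\ell(t),z_\ell(t')\rangle=c_\ell+(1-c_\ell)\mathbf I(t=t')+o(1)$.*
4. *For $t\in\Gamma$ and $u\in U_\ell(t)$, $\langle u,z_\ell(t)\rangle\ge1-o(1)$. Hence $\|u\|\ge1-o(1)$.*
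5. *Let $\gamma=\frac12\prod_j(1+\alpha_j^2)^{-1}$. For any fixed number of distinct symbols $t_i\in\Gamma$, and any $u_i\in U_\ell(t_i)$, the Gram matrix of the $u_i$ has least eigenvalue at least $2\gamma-o(1)$.*

*Proof.* By (c), the squared distance in part 1 equals
$$\|u-u'\|^2-2\|u\|\|u'\|\big(\psi_\ell(\cos\varphi)-\cos\varphi\big)+o(1).$$
Part 1 follows from
$$\psi_\ell(\cos\varphi)-\cos\varphi\le\frac{\sin\varphi-\varphi\cos\varphi}{\pi}\le\frac\varphi\pi(1-\cos\varphi)$$
and $2\|u\|\|u'\|(1-\cos\varphi)\le\|u-u'\|^2$.

The other parts follow by induction on $\ell$, starting from (a). For vectors in $\mathrm{conv}(U_{\ell-1})$, (b) gives

$$\Big\langle u+\sum_hu_hV_{\ell h},\ u'+\sum_hu'_hV_{\ell h}\Big\rangle=\langle u,u'\rangle+\sum_h\beta_{\ell h}^2\langle u_h,u'_h\rangle+o(1).\tag{2}$$

By (c), up to $o(1)$, the map $\phi_\ell$ preserves norms, does not decrease inner products, and applies $\psi_\ell$ to the inner product of unit vectors. This gives parts 2–4.

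For part 5, formula (2) adds a positive semidefinite matrix to the Gram matrix. By (1) and (c), the map $\phi_\ell$ adds another such matrix and divides by $1+\alpha_\ell^2$. The matrices have fixed size, so the entrywise errors change their eigenvalues by $o(1)$. $\square$

**Lemma A.3.** *W.h.p., every $u\in\bigcup_{t\in\Gamma}U_D(t)$ satisfies $\max_y\langle w_y,u\rangle\ge(1-o(1))\tau\|u\|$.*

*Proof.* Condition on all weights except the $w_y$. By Lemma A.2(4), the map $u\mapsto u/\|u\|$ is $(1+o(1))$-Lipschitz on this union. Its image $U$ therefore has width $O(\tau)$.

Put $k=\lceil\ln T\rceil$ and $U'=\{k^{-1/2}\mathbf 1_I:I\subseteq\Gamma,\ |I|=k\}$. Choosing the largest coordinate in each of $k$ disjoint groups of size $\lfloor T/k\rfloor$ shows that $\mathrm{gw}(U')\ge(1-o(1))\sqrt k\,\tau$. By (G4),

$$\mathbb E\min_{u\in U}\max_{|I|=k}\frac1k\sum_{y\in I}\langle w_y,u\rangle\ge(1-o(1))\tau-O(\tau/\sqrt k).$$

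The random variable on the left is $k^{-1/2}$-Lipschitz in the output weights. By (G2), it is at least $(1-o(1))\tau$ w.h.p. The largest score is at least any average of scores. $\square$

## B Proof of Theorem 4.1

### B.1 The width of the final states

**Lemma B.1.** *W.h.p., $\mathrm{gw}(U_D(a))\le(\rho_++o(1))\tau$.*

*Proof.* Define $p_0=0$ and

$$m_\ell=p_\ell+\min\{1,\sqrt{1-c_\ell}+r_\ell\},\qquad p_\ell=p_{\ell-1}+B_\ell m_{\ell-1}.$$

Solving the recursion gives
$$p_D=\sum_\ell B_\ell\min\{1,\sqrt{1-c_{\ell-1}}+r_{\ell-1}\}\prod_{j>\ell}(1+B_j)\le\rho_+.$$

Let $g$ be standard Gaussian and independent of the weights. Put $\omega=\sqrt d\,g/\|g\|$ and

$$X_\ell(t)=\max_{u\in U_\ell(t)}\langle\omega,u-z_\ell(t)\rangle,\qquad X_\ell=\max_{u\in U_\ell}\langle\omega,u\rangle .$$

By Lemma A.1 and (G2), w.h.p.

$$X_\ell=\mathrm{gw}(U_\ell)+o(\tau),\qquad X_D(a)=\mathrm{gw}(U_D(a))+o(\tau).\tag{3}$$

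We construct events $\mathcal G_\ell$ of probability tending to one, determined by the embeddings and the first $\ell$ layers, such that for each fixed $\lambda>0$ and uniformly in $t$,

$$\mathbb E\big[\mathbf I(\mathcal G_\ell)e^{\lambda\tau X_\ell(t)}\big]\le\exp\Big(\tau^2\big(\lambda p_\ell+\tfrac12\lambda^2r_\ell^2+o(1)\big)\Big),\tag{4}$$

$$\mathbb E\big[\mathbf I(\mathcal G_\ell)e^{\lambda\tau X_\ell}\big]\le\exp\Big(\tau^2\big(\lambda(1+p_\ell)+\tfrac12\lambda^2(1+r_\ell^2)+o(1)\big)\Big).\tag{5}$$

Markov's inequality applied to (4), with $\lambda$ arbitrarily small, then gives $X_D(a)\le(p_D+o(1))\tau$ w.h.p. Together with (3), this proves the lemma.

For $\ell=0$, we have $X_0(t)=0$. Given $\omega$, the variables $\langle\omega,v_t\rangle$ with $t\in\Gamma$ are independent standard normals, so (5) follows from (G2). The induction has three steps.

**Step 1. The bounds (4) and (5) imply $\mathrm{gw}(U_\ell)\le(m_\ell+o(1))\tau$ w.h.p.**

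Small values of $\lambda$ in (5) give $X_\ell\le(1+p_\ell+o(1))\tau$ w.h.p. Next fix $\delta>0$ and take $\lambda=1/(r_\ell+\delta)$ in (4). Then

$$\mathbb P\big(\mathcal G_\ell,\ X_\ell(t)>(p_\ell+r_\ell+\delta)\tau\big)\le T^{-2+r_\ell^2/(r_\ell+\delta)^2+o(1)}=o(1/T).$$

Thus $\max_tX_\ell(t)\le(p_\ell+r_\ell+o(1))\tau$ w.h.p. Lemma A.2(3), (G6) and (G2) give $\max_t\langle\omega,z_\ell(t)\rangle\le(\sqrt{1-c_\ell}+o(1))\tau$ w.h.p. The sum of these two maxima is a second upper bound on $X_\ell$. Take the smaller of the two bounds and apply (3).

**Step 2. The attention layer.**

Assume (4) and (5) for $\ell-1$. Let $\mathcal G'\subseteq\mathcal G_{\ell-1}$ be a high-probability event, determined by the embeddings and the first $\ell-1$ layers, on which $U_{\ell-1}$ satisfies the width bound of Step 1 and Lemma A.2(2).

Let $(U,z)$ be either $(U_{\ell-1}(t),z_{\ell-1}(t))$ or $(U_{\ell-1},0)$, and put $\widetilde U=U+J_\ell$. Then

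$$\max_{u\in\widetilde U}\langle\omega,u-z\rangle=\max_{u\in U}\langle\omega,u-z\rangle+\sum_h\max_{u\in U_{\ell-1}}\langle\omega V_{\ell h}^\top,u\rangle .$$

Given $\omega$ and the earlier weights, the vectors $\omega V_{\ell h}^\top$ are independent with laws $N(0,\beta_{\ell h}^2I)$. By (G2), on $\mathcal G'$ the sum over $h$ multiplies the exponential moment by at most

$$\exp\Big(\tau^2\big(\lambda B_\ell m_{\ell-1}+\tfrac12\lambda^2b_\ell^2(1+r_{\ell-1}^2)+o(1)\big)\Big).$$

Since $r_\ell^2=r_{\ell-1}^2+b_\ell^2(1+r_{\ell-1}^2)$, the function

$$\Phi(\lambda)=\mathbb E\Big[\mathbf I(\mathcal G')\exp\Big(\lambda\tau\max_{u\in\widetilde U}\langle\omega,u-z\rangle\Big)\Big]$$

is bounded by the right side of (4) or (5), respectively. It is nondecreasing, because $z\in\widetilde U$.

**Step 3. The feedforward layer.**

Let $\mathcal N$ be the event that $E_\ell$ and $E'_\ell$ have operator norm at most a large constant $C$, and put $\mathcal G_\ell=\mathcal G'\cap\mathcal N$. Let $e_j$ be the $j$-th column of $E_\ell$, written as a row, and let $e'_j$ be the $j$-th row of $E'_\ell$.

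Take independent uniform signs $\varepsilon_j,\varepsilon'_j$. Replacing $(e_j,e'_j)$ by $(\varepsilon_j\varepsilon'_je_j,\ \varepsilon'_je'_j)$ preserves both the law of the weights and the event $\mathcal N$. Since $\mathrm{Relu}(s)=(s+|s|)/2$, this replacement turns $\sqrt{1+\alpha_\ell^2}\,\langle\omega,\phi_\ell(u)-\phi_\ell(z)\rangle$ into

$$\langle\omega,u-z\rangle+\frac12\sum_j\langle\omega,e'_j\rangle\Big(\varepsilon_j\langle e_j,u-z\rangle+\varepsilon'_j\big(|\langle e_j,u\rangle|-|\langle e_j,z\rangle|\big)\Big).$$

The coefficient of $\varepsilon'_j$ is a $1$-Lipschitz function of $\frac12\langle\omega,e'_j\rangle\langle e_j,u-z\rangle$ that vanishes at zero. Apply (G5) to each $\varepsilon'_j$ in turn, conditioning on everything else. The left side of (4) or (5) is then at most

$$\mathbb E\Big[\mathbf I(\mathcal G')\exp\Big(\lambda\tau\max_{u\in\widetilde U}\langle\widetilde\omega,u-z\rangle\Big)\Big],\tag{6}$$

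where

$$\widetilde\omega=\mathbf I(\mathcal N)\,\frac{\omega+\sum_j\zeta_j\langle\omega,e'_j\rangle e_j}{\sqrt{1+\alpha_\ell^2}},\qquad\zeta_j=\frac{\varepsilon_j+\varepsilon'_j}2 .$$

The vector $\widetilde\omega$ is independent of $(\widetilde U,z,\mathcal G')$. Its law is rotation invariant, as one sees by rotating $\omega$ and all $e_j,e'_j$ together. Hence (6) equals $\mathbb E\Phi(\varrho\lambda)$, where $\varrho=\|\widetilde\omega\|/\sqrt d\le1+C^2$.

Given $\omega$, the $e'_j$ and the signs, the sum in $\widetilde\omega$ is Gaussian with covariance $\big(\frac2d\sum_j\zeta_j^2\langle\omega,e'_j\rangle^2\big)I$. The scalar factor has mean $\alpha_\ell^2$, because $\mathbb E\zeta_j^2=1/2$. Bernstein's inequality, applied to this factor and then to the norm, gives $\mathbb P(\varrho>1+\delta)\le e^{-\Omega(d)}$ for each fixed $\delta>0$. Therefore

$$\mathbb E\Phi(\varrho\lambda)\le\Phi((1+\delta)\lambda)+e^{-\Omega(d)}\Phi((1+C^2)\lambda).$$

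The last term is $e^{-\Omega(d)+O(\tau^2)}=o(1)$. Since $\delta$ is arbitrary, (4) and (5) hold for $\ell$. $\square$

### B.2 Counting the labels

*Proof of Theorem 4.1.* Condition on embeddings and hidden weights satisfying Lemmas A.1 and B.1, and fix a small $\delta>0$. None of the events below involves the query or key matrices.

**Part 1.** Let $\widehat U=\{u/\|u\|:u\in U_D(a)\}$. By Lemma A.2(4) and (G1), its width is at most $(\rho_++o(1))\tau$. On the event of Lemma A.3, each $y\in S_{\mathcal F,a}$ satisfies

$$\max_{u\in\widehat U}\langle w_y,u\rangle\ge(1-\delta)\tau .$$

By (G2), a given label satisfies this inequality with probability at most $T^{-(1-\rho_+-2\delta)^2}$. Apply Markov's inequality to the number of such labels, and let $\delta\to0$.

**Part 2.** Let $\hat z=z_D(a)/\|z_D(a)\|$, and decompose $w_y=\xi_y\hat z+w_y^\perp$ orthogonally. Consider the event

$$\xi_y\le-(\rho_+-1+3\delta)\tau,\qquad\max_{u\in U_D(a)}\langle w_y^\perp,u\rangle\le(\rho_++\delta)\tau .$$

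Its two conditions are independent, and the second has probability $1-o(1)$ by (G1) and (G2). These events are also independent across labels. Hence w.h.p. they occur for $T^{1-(\rho_+-1+3\delta)^2+o(1)}$ labels.

For each such label, Lemma A.2(4) gives $\langle w_y,u\rangle\le(1-2\delta+o(1))\tau$ on $U_D(a)$. By Lemma A.3, the winning score is at least $(1-o(1))\tau$ there. Thus $y\notin S_{\mathcal F,a}$. Let $\delta\to0$. $\square$

## C Proof of Theorem 4.3

### C.1 Reference states

Put $\mu_0(t)=v_t$ for $t\in\Gamma$, and define

$$\bar\mu_\ell=\frac1T\sum_{t\in\Gamma}\mu_\ell(t),\qquad\mu_\ell(t)=\phi_\ell\Big(\mu_{\ell-1}(t)+\bar\mu_{\ell-1}\sum_hV_{\ell h}\Big)\in U_\ell(t).$$

**Lemma C.1.** *There are constants $q_\ell,\Delta_\ell$ with*
$$1-c_\ell\le\Delta_\ell\le1\le q_\ell\le1+c_{D-1}r_\ell^2$$
*such that, on the event of Lemma A.1, $\langle\mu_\ell(t),\mu_\ell(t')\rangle=q_\ell-\Delta_\ell\mathbf I(t\ne t')+o(1)$ uniformly.*

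*Proof.* Put $F_\ell(s)=1-\psi_\ell(1-s)$. By (2) and Lemma A.1(c), the formula holds with $q_0=\Delta_0=1$ and

$$q_\ell=q_{\ell-1}+b_\ell^2(q_{\ell-1}-\Delta_{\ell-1}),\qquad\Delta_\ell=q_\ell F_\ell(\Delta_{\ell-1}/q_\ell).$$

The function $F_\ell$ is increasing and concave, with $F_\ell(0)=0$ and $F_\ell(s)\le s$. Inductively, $q_\ell\ge1$ and
$$1\ge\Delta_{\ell-1}\ge\Delta_\ell\ge F_\ell(\Delta_{\ell-1})\ge1-c_\ell.$$
Finally, $q_\ell-1\le(1+b_\ell^2)(q_{\ell-1}-1)+b_\ell^2c_{D-1}$, which gives the upper bound on $q_\ell$. $\square$

### C.2 A small set of large width

**Lemma C.2.** *Let $\sigma>0$ and $\epsilon>0$. Let $Z$ be the set of final states of $\mathcal F_{-M}$, on sentences ending in $a$, that lie within distance $\epsilon$ of $\mu_D(a)$. Then w.h.p. $Z$ is nonempty and $\mathrm{gw}(Z)\ge(\rho-\epsilon)\tau$.*

*Proof.* **Step 1. Construction of the tree.**

Fix a large integer $k$. The root of the tree has rank $D$. A node of rank $j$ has, for each layer $1\le\ell\le j$ and each head $h$, exactly $k$ children of rank $\ell-1$. We call them its $(\ell,h)$-children. Let $n$ be the number of non-root nodes.

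Take $R$ copies of the tree, where the constant $R$ is chosen in Step 4. Give each non-root node of each copy its own pool of $\lfloor(T-1)/(nR)\rfloor$ symbols. The pools are disjoint and omit $a$. A *filling* $x$ of a copy puts $a$ at the root and a symbol from its pool at every other node.

A *pattern* $A=(A_{\ell h})$ is a family of row-stochastic matrices. Their rows are indexed by all nodes, and their columns by the non-root nodes. A filling and a pattern define states by $u_0(\nu)=v_{x(\nu)}$ and

$$u_\ell(\nu)=\phi_\ell\Big(u_{\ell-1}(\nu)+\sum_h\sum_{\nu'}A_{\ell h}(\nu,\nu')\,u_{\ell-1}(\nu')V_{\ell h}\Big)\in U_\ell(x(\nu)).$$

Write $u(x,A)$ for the final state of the root. In the target pattern $A^*$, row $\nu$ of $A^*_{\ell h}$ is uniform on the $(\ell,h)$-children of $\nu$. If there are no such children, the row is uniform on all columns.

**Step 2. The width under the target pattern.**

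Work in one copy, on the event of Lemma A.1. For a node $\nu$ of rank at least $\ell$, let $Z_\ell(\nu,t)$ be the set of values of $u_\ell(\nu)$ under $A^*$, over all fillings with $x(\nu)=t$. Let $Z_\ell(\nu)$ be the union over the symbols $t$ allowed at $\nu$. Different children have disjoint subtrees, so

$$Z_\ell(\nu,t)=\phi_\ell\Big(Z_{\ell-1}(\nu,t)+\sum_h\frac1k\sum_{\nu'\text{ an }(\ell,h)\text{-child of }\nu}Z_{\ell-1}(\nu')V_{\ell h}\Big).\tag{7}$$

All these sets have at most $T^n$ points. Put $s_0=0$ and $s_\ell=s_{\ell-1}+B_\ell(s_{\ell-1}+\sqrt{1-c_{\ell-1}})$, so that $s_D=\rho$. We claim that, for large $T$ and all $\nu,t$,

$$\max_{u\in Z_\ell(\nu,t)}\|u-\mu_\ell(t)\|=O(k^{-1/2}),\qquad\mathrm{gw}(Z_\ell(\nu,t))\ge\big(s_\ell-O(k^{-1/2})\big)\tau,\tag{8}$$

with constants independent of $k$ and $R$. This is clear for $\ell=0$. Assume it for $\ell-1$.

By Lemma C.1, the average of $\mu_{\ell-1}$ over $k$ distinct symbols lies within $k^{-1/2}+o(1)$ of $\bar\mu_{\ell-1}$. Thus the set inside $\phi_\ell$ in (7) lies within $O(k^{-1/2})$ of $\mu_{\ell-1}(t)+\bar\mu_{\ell-1}\sum_hV_{\ell h}$. Since $\phi_\ell$ is $O(1)$-Lipschitz, the first claim follows.

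For an $(\ell,h)$-child $\nu'$, with $t'$ ranging over its pool,

$$\mathrm{gw}(Z_{\ell-1}(\nu'))\ge\mathbb E\max_{t'}\langle g,\mu_{\ell-1}(t')\rangle+\mathbb E\min_{t'}\max_{u\in Z_{\ell-1}(\nu',t')}\langle g,u-\mu_{\ell-1}(t')\rangle .$$

By (G6) and Lemma C.1, the first term is at least $(\sqrt{1-c_{\ell-1}}-o(1))\tau$. The second involves at most $T$ variables. Each has mean at least $(s_{\ell-1}-O(k^{-1/2}))\tau$ and is $O(k^{-1/2})$-Lipschitz in $g$. By (G2), taking their minimum loses at most $O(k^{-1/2})\tau$ in expectation.

By Lemma A.1(b) and (G7), multiplication by $V_{\ell h}$ scales this lower bound by $\beta_{\ell h}$, up to $o(\tau)$. Width is additive, so the set inside $\phi_\ell$ in (7) has width at least $(s_\ell-O(k^{-1/2}))\tau$. Its points are within $O(k^{-1/2})$ of a vector of squared norm $q_\ell+o(1)$, where $q_\ell\ge1$. Their pairwise angles are therefore $O(k^{-1/2})$. Lemma A.2(1) and (G7) now give the second claim in (8).

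Choose $k$ so that both error terms in (8) are at most $\epsilon/4$ for $\ell=D$. This fixes $n$.

**Step 3. Choice of fillings and stability.**

Let $g$ be standard Gaussian and independent of the weights. In copy $i$, choose a filling $x_i$ that maximizes $\langle g,u(x,A^*)\rangle$. By (8) and (G2), w.h.p. all $R$ copies satisfy

$$\langle g,u(x_i,A^*)-\mu_D(a)\rangle\ge(\rho-\epsilon/4-o(1))\tau .\tag{9}$$

These fillings do not depend on the query or key matrices.

On the event of Lemma A.1, the map $A\mapsto u(x,A)$ is $C_n$-Lipschitz for the Euclidean norm on patterns, where $C_n$ does not depend on $x$, $R$ or $T$. Choose $\eta>0$ with $C_n\eta(\sqrt n+1)\le\epsilon/4$. For each $x$, the set

$$\{u(x,A^*)-u(x,A):\|A-A^*\|\le\eta\}$$

has radius at most $C_n\eta$. Its width is $O(1)$ by (G1), since patterns lie in a space of fixed dimension. Apply (G2) and a union bound over at most $T^n$ fillings. W.h.p., for all $x$ and all $A$ with $\|A-A^*\|\le\eta$,

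$$\|u(x,A)-u(x,A^*)\|\le\epsilon/4,\qquad\langle g,u(x,A^*)-u(x,A)\rangle\le\epsilon\tau/4 .\tag{10}$$

**Step 4. One copy realizes the target pattern.**

Define the true pattern $A(x)$ layer by layer. Row $\nu$ of $A(x)_{\ell h}$ is the softmax, over the non-root nodes $\nu'$, of the attention scores $u_{\ell-1}(\nu)Q_{\ell h}K_{\ell h}u_{\ell-1}(\nu')^\top$.

Fix $\delta>0$. We show that, for a suitable $R$, some copy satisfies $\|A(x_i)-A^*\|\le\eta$ with probability at least $1-\delta-o(1)$.

For each layer, fix a bounded open ball $\Omega_\ell$ of arrays of attention scores whose softmax is within $\eta/D$ of $(A^*_{\ell h})_h$. Such a ball exists because softmax is continuous and has dense range in the simplex. Say that a copy *survives* layer $\ell$ if its attention scores lie in $\Omega_\ell$.

Suppose that $N$ copies have survived all earlier layers. Their states before layer $\ell$ are independent of the matrices $Q_{\ell h}$ and $K_{\ell h}$. All their non-root nodes carry distinct symbols, so Lemma A.2(5) applies to these states together. Multiplication by $K_{\ell h}^\top$ preserves their inner products up to $o(1)$ w.h.p. Thus the keys
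$$k_{i,\nu'}=u^{(i)}_{\ell-1}(\nu')K_{\ell h}^\top$$
have bounded norms and a Gram matrix at least $\gamma I$. Within each copy, the states of all nodes, including the root, also have a Gram matrix at least $\gamma I$.

Condition on these states and keys. The attention scores are then centered Gaussian variables in $Q_{\ell h}$. For one head, their linear combination with coefficients $\lambda_{i\nu\nu'}$ has variance

$$\sigma_\ell^2\Big\|\sum_{i,\nu'}\Big(\sum_\nu\lambda_{i\nu\nu'}u^{(i)}_{\ell-1}(\nu)\Big)\otimes k_{i,\nu'}\Big\|^2\ge\sigma^2\gamma\sum_{i,\nu'}\Big\|\sum_\nu\lambda_{i\nu\nu'}u^{(i)}_{\ell-1}(\nu)\Big\|^2\ge\sigma^2\gamma^2\sum_{i,\nu,\nu'}\lambda_{i\nu\nu'}^2 .$$

Different heads are independent. Hence the attention scores of the $N$ copies have the joint law of $(Y_i+\sigma\gamma\,\xi_i)_{i\le N}$. Here the $\xi_i$ are independent standard Gaussian arrays, and $(Y_i)$ is a centered Gaussian family independent of them. Each $\mathbb E\|Y_i\|^2$ is bounded by a constant independent of $N$ and $R$.

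By Markov's inequality, there is a constant $C'$, independent of $N$ and $R$, such that at least half of the $Y_i$ have norm at most $C'$ with probability at least $1-\delta/(2D)$. Given $(Y_i)$, each of these copies survives independently with probability at least a constant $p>0$, also independent of $N$ and $R$.

Consequently, for each $N'$ there is an $N$ such that at least $N'$ of the $N$ copies survive layer $\ell$, with probability at least $1-\delta/D-o(1)$. Start from $N'=1$ at layer $D$ and work backwards to obtain $R$. With probability at least $1-\delta-o(1)$, some copy survives all layers, as required.

**Step 5. From a filling to a sentence.**

Let $x_i$ be a surviving filling, and let $x'$ list its non-root symbols. Run $\mathcal F_{-M}$ on $(x')^m\oplus a$. Positions with equal symbols have equal states. As $m\to\infty$ with the weights fixed, the attention paid to the single position carrying $a$ tends to zero. By induction on the layers, the final state tends to $u(x_i,A(x_i))$.

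By (8)–(10), this limit is within $\epsilon/2$ of $\mu_D(a)$. Thus the final state belongs to $Z$ for large $m$, and

$$\sup_{u\in Z}\langle g,u-\mu_D(a)\rangle\ge(\rho-\epsilon/2-o(1))\tau$$

with probability at least $1-\delta-o(1)$. The set $Z$ and the vector $\mu_D(a)$ are independent of $g$. By (G2), the probability that $Z$ is nonempty and this supremum exceeds $\mathrm{gw}(Z)+\epsilon\tau/4$ tends to zero. The conclusion of the lemma therefore holds with probability at least $1-\delta-o(1)$. Since $Z$ does not depend on $\delta$ or $R$, we may let $\delta\to0$. $\square$

### C.3 Counting the labels

*Proof of Theorem 4.3.* Fix a small $\epsilon>0$. Condition on embeddings and hidden weights satisfying Lemmas C.1 and C.2, and write $\mu=\mu_D(a)$. For each label $y$, choose $u_y\in Z$, using only the output row $w_y$, such that $\langle w_y,u_y-\mu\rangle$ is within $1$ of its supremum over $Z$.

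The set $Z-\mu$ has radius at most $\epsilon$. By (G2) and union bounds, w.h.p. all $y$ and all $y'\ne y$ satisfy

$$\langle w_y,u_y-\mu\rangle\ge(\rho-3\epsilon)\tau-1,\qquad\langle w_{y'},u_y-\mu\rangle\le2\epsilon\tau,\qquad\langle w_{y'},\mu\rangle\le\|\mu\|\tau .$$

The middle bound uses the independence of $u_y$ and $w_{y'}$.

Put $\xi_y=\langle w_y,\mu\rangle/\|\mu\|$. Lemma C.1 gives $\|\mu\|\ge1-o(1)$ and $\rho/\|\mu\|\ge\rho_--o(1)$. Hence, for large $T$, the label $y$ is the unique winner at $u_y$ whenever

$$\xi_y\ge(1-\rho_-+6\epsilon)\tau .$$

Every such label belongs to $L_{\mathcal F,a}$. The $\xi_y$ are independent standard normals, so w.h.p. the following hold.

- If $\rho_-\le1$, the inequality holds for $T^{1-(1-\rho_-+6\epsilon)^2+o(1)}$ labels.
- If $1<\rho_-\le2$, it fails for at most $T^{1-(\rho_--1-6\epsilon)^2+o(1)}$ labels.
- If $\rho_->2+6\epsilon$, it holds for all labels.

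Let $\epsilon\to0$. $\square$

## D Proofs of Section 5

### D.1 An exact formula for the final state

Put $V_\ell=\sum_hV_{\ell h}$, $G_0=I$, and $G_j=\sum_{\ell_1<\dots<\ell_j}V_{\ell_1}\cdots V_{\ell_j}$. Let $\mathsf C$ be the Cesàro matrix, with entries $\mathsf C_{ni}=\mathbf I(i\le n)/n$. Layer $\ell$ maps $X$ to $X+\mathsf CXV_\ell$. The final state on a sentence $x$ of length $n$ is therefore

$$u(x)=v_{\mathrm{last}(x)}+\sum_{i=1}^n\sum_{j=1}^D(\mathsf C^j)_{ni}\,v_{x[i]}G_j.\tag{11}$$

We have

$$(\mathsf C^j)_{ni}=\int_0^1P_{ni}(s)f_j(s)\,ds,\qquad P_{ni}(s)=\binom{n-1}{i-1}s^{i-1}(1-s)^{n-i}.\tag{12}$$

Indeed, keeping each of $n-1$ objects with a common, uniformly distributed probability leaves a uniform number of objects in $\{0,\dots,n-1\}$. Repeating this $j$ times multiplies the probabilities, and a product of $j$ independent uniform variables has density $f_j$.

**Lemma D.1.** *Let $w$ be standard Gaussian and independent of the embeddings and hidden weights. Put $\xi_t=(\langle w,v_tG_j\rangle/\sqrt{\pi_j})_{j=1}^D$. Then w.h.p.:*

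1. *$\langle v_tG_j,v_{t'}G_{j'}\rangle=\pi_j\mathbf I(t=t',j=j')+o(1)$ uniformly.*
2. *Given $w$ and the value matrices, the $\xi_t$ are independent centered Gaussian vectors with a common covariance $I+o(1)$. Moreover, $\max_t\|\xi_t\|\le(1+o(1))\tau$.*
3. *For every sentence and every set of positions, the terms of the double sum in (11) at those positions contribute at most $(\rho_M+o(1))\tau$ to $\langle w,u(x)\rangle$.*

*Proof.* Consider a fixed number of bounded vectors independent of $V_\ell$. Multiplication by $V_\ell$ scales their inner products by $b_\ell^2$ and gives vectors orthogonal to the original ones. By Bernstein's inequality, this holds within any fixed error except with probability $e^{-\Omega(d)}$. Apply this for $\ell=1,\dots,D$, starting from $v_t,v_{t'}$ and keeping all vectors obtained so far. A union bound over $t,t'$ proves part 1.

The same argument, with transposes and in reverse order, gives $\langle wG_j^\top,wG_{j'}^\top\rangle/d=\pi_j\mathbf I(j=j')+o(1)$. The $v_t$ are independent $N(0,I/d)$ vectors, so this identifies the covariance in part 2. The bound on the norms is a Gaussian tail bound in the fixed dimension $D$.

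By (12), position $i$ contributes $\int_0^1P_{ni}(s)\langle f(s),\xi_{x[i]}\rangle\,ds$. Part 3 follows from part 2, the Cauchy–Schwarz inequality and $\sum_iP_{ni}(s)=1$. $\square$

### D.2 Proof of Theorem 5.1

*Proof.* Apply Lemma D.1 with $w=w_y$.

**Part 1.** Divide $[0,1]$ into $k$ consecutive equal intervals $I_1,\dots,I_k$, and put $F_i=\int_{I_i}f$. Since $f$ is integrable, as $k\to\infty$,

$$\sum_i\|F_i\|\to\rho_M,\qquad\sum_i\|F_i\|^2\to0 .$$

Fix $k$ such that

$$\sum_i\|F_i\|-\Big(\sum_i\|F_i\|^2\Big)^{1/2}>1+\sqrt\theta.\tag{13}$$

Take $k$ disjoint pools of $\lfloor T/k\rfloor$ symbols, and choose $t_i$ in the $i$-th pool to maximize $\langle F_i,\xi_t\rangle$. Let $\mathcal P_m=t_1^m\oplus\dots\oplus t_k^m$. Fix the weights and a query $x$. By (11), (12), the law of large numbers and dominated convergence,

$$\lim_{m\to\infty}u(\mathcal P_m\oplus x)=v_{\mathrm{last}(x)}+p,\qquad p=\sum_{i,j}\Big(\int_{I_i}f_j\Big)v_{t_i}G_j .$$

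By Lemma D.1, w.h.p. $\langle w_y,p\rangle\ge(\sum_i\|F_i\|-o(1))\tau$ and $\|p\|^2=\sum_i\|F_i\|^2+o(1)$. The vector $p$ is independent of the other output rows, so $\max_{y'\ne y}\langle w_{y'},p\rangle\le\|p\|\tau$ w.h.p.

It remains to bound the effect of the last symbol. Condition on the embeddings and take union bounds over $t\in\Sigma$ and over pairs $(t,y')$ with $y'\ne y$. W.h.p.,

$$-\langle w_y,v_t\rangle\le(\sqrt\theta+o(1))\tau,\qquad\langle w_{y'}-\sqrt\theta\,w_y,v_t\rangle\le(1+\theta+o(1))\tau .$$

The second bound concerns $T^{1+\theta+o(1)}$ Gaussian variables of variance $1+\theta+o(1)$. Multiply the first bound by $1-\sqrt\theta$ and add the second. This gives

$$\langle w_{y'}-w_y,v_t\rangle\le(1+\sqrt\theta+o(1))\tau .$$

By (13), the label $y$ is the unique winner at $v_t+p$ for every $t\in\Sigma$. A dataset is finite, so $\mathcal P_m$ is perfect for it when $m$ is large.

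**Part 2.** Given $w_y$, the variables $\langle w_y,v_t\rangle$ are independent normals, with variance $1+o(1)$ w.h.p. Hence w.h.p. some $t\in\Sigma$ has $\langle w_y,v_t\rangle\le(-\sqrt\theta+o(1))\tau$. By Lemma D.1(3), the score of $y$ on every sentence ending in $t$ is at most $(\rho_M-\sqrt\theta+o(1))\tau$. By Lemmas A.2(4) and A.3, the winning score is at least $(1-o(1))\tau$. Thus $y\notin S_{\mathcal F,t}$. $\square$

### D.3 Proofs of Propositions 5.2 and 5.4

*Proof of Proposition 5.2.* Without the mask, every coefficient $(\mathsf C^j)_{ni}$ in (11) is replaced by $1/n$. Since $\sum_{j\ge1}\pi_j=r_D^2$, Lemma D.1(2) bounds the score of $y$ on all sentences ending in $a$ by

$$\langle w_y,v_a\rangle+r_D\max_t\|\xi_t\|\le(r_D+o(1))\tau$$

w.h.p. When $r_D<1$, this is below the winning score of Lemma A.3. $\square$

*Proof of Proposition 5.4.* Write $S=\{(x_i,y_i)\}_{i=1}^N$. The queries have equal length, so the prompt positions contribute the same vector $p(\mathcal P)$ to (11) for every query. The remaining terms involve a fixed number of prescribed vectors $v_tG_j$, with bounded coefficients. W.h.p. they contribute $o(\tau)$ to the scores of $y_1,\dots,y_N$, uniformly in $\mathcal P$.

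Suppose that $\mathcal P$ answers the queries in a nonempty set $I$ correctly. By Lemma A.3,

$$\Big\langle\sum_{i\in I}w_{y_i},\ p(\mathcal P)\Big\rangle\ge|I|(1-o(1))\tau .$$

The labels are distinct, so $|I|^{-1/2}\sum_{i\in I}w_{y_i}$ is standard Gaussian. Apply Lemma D.1(3) to each of the finitely many sets $I$. W.h.p., the left side is at most $\sqrt{|I|}(\rho_M+o(1))\tau$ for all $I$ and all $\mathcal P$. For large $T$, this excludes every $I$ with $|I|>\rho_M^2$. $\square$
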